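\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\hM}{\widehat{M}}
\newcommand{\hpi}{\widehat{\pi}}
\newcommand{\eps}{\epsilon_{\mathrm{PS}}}

\title{Does the Analysis of the Plug-in Solver Need\\ Auxiliary MDPs or Variance Bounds?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cui and Yang proved that, in a discounted Markov decision process (MDP) with a linear transition model and $K$ anchors, planning in the empirical model gives an $\epsilon$-optimal policy from $\widetilde O(K/((1-\gamma)^3\epsilon^2))$ samples. We prove their theorem with two short lemmas. The first shows that the Chernoff bound holds, with no loss, for the empirical optimal value function, although this function depends on the samples. The second applies Jensen's inequality to the exponential of the Bellman equation. The proof uses no auxiliary MDP, covering, Bernstein inequality or variance bound. It shows that $32\log(2K/\delta)/((1-\gamma)^3\epsilon^2)$ samples per anchor suffice for every $\epsilon\in(0,1/(1-\gamma)]$.
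\end{abstract}

\section{Introduction}

Reinforcement learning (RL) asks how to act well in an environment known only through samples. The most direct model-based method estimates the transition probabilities and hands the estimate to a planner. This is the \emph{plug-in solver approach}. \citet[Theorem~1]{cui2020} showed that it is sample-optimal, up to logarithms, in feature-based MDPs that satisfy an anchor-state condition, however large the state and action spaces are.

The algorithm is much simpler than its analysis, which meets two obstacles. First, the empirical optimal value function depends on the samples over which it is averaged. Existing proofs handle this by building auxiliary MDPs from which some samples have been removed. Second, adding up worst-case one-step errors gives $(1-\gamma)^{-4}$ in place of $(1-\gamma)^{-3}$. Existing proofs recover the missing factor by using Bernstein's inequality and bounding the variance accumulated along a trajectory. The simplest analysis we know, given for tabular MDPs by \citet{zurek2026}, shortens both steps but retains both devices. This raises a question.

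\begin{center}
\emph{Can the plug-in solver be proved optimal without auxiliary models and without variances?}
\end{center}

We show that it can. For the first obstacle, we compare every bad sample at an anchor with one extreme bad sample. The value function of that one sample detects all the others, so Markov's inequality is needed only for one fixed function. For the second, we read the normalized Bellman equation as a convex combination and exponentiate it. The result is a linear Bellman inequality in the true MDP, which can be solved directly.

The complete proof is Appendix~\ref{app:main}. Beyond the Bellman equations, it uses the inequalities of Markov and Jensen and elementary bounds on $e^z$. It also gives somewhat more than the original theorem (Table~\ref{tab}). In particular, it covers the full range of $\epsilon$, which \citet{cui2020} list as an open problem.

\begin{table}[ht]
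\centering\small
\caption{Analyses of the plug-in solver with a generative model. Here $H=(1-\gamma)^{-1}$, and $K=|\cS||\cA|$ in the tabular rows. Each stated sample complexity is $O(KH^3\epsilon^{-2})$ times the logarithm shown.}
\label{tab}
\medskip
\begin{tabular}{lllll}
\toprule
Analysis & Logarithm & $\epsilon$-range & Problem type & Decoupling device\\
\midrule
\citet{agarwal2020} & $\log(KH/\delta)$ & $(0,\sqrt H]$ & Tabular & absorbing MDPs, net\\
\citet{cui2020} & $\log(KH/\delta)$ & $(0,\sqrt H]$ & Linear & auxiliary MDPs, net\\
\citet{wang2021} & $\log(KH/\delta)$ & $(0,\sqrt H]$ & Linear & absorbing MDPs\\
\citet{zurek2026} & $\log(K/\delta)$ & $(0,H]$ & Tabular & absorbing MDPs, bracketing\\
This work & $\log(K/\delta)$ & $(0,H]$ & Linear & one extreme sample\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\paragraph{Generative Model}
\citet{azar2013} obtained the factor $(1-\gamma)^{-3}$ by combining Bernstein's inequality with a total variance bound. \citet{agarwal2020} proved that the plug-in policy attains this rate for $\epsilon\le(1-\gamma)^{-1/2}$, using a net over a one-parameter family of absorbing MDPs. \citet{li2020} reached the full range of $\epsilon$ with perturbed rewards, and \citet{zurek2024} did so without perturbation.

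The closest work is \citet{zurek2026}. For tabular MDPs, they obtain the full range of $\epsilon$ together with the logarithm $\log(|\cS||\cA|/\delta)$. The idea that monotonicity can replace the net is due to them: they control a monotone scalar Bellman residual, associated with absorbing MDPs, through its values at two endpoints. Their theorem then follows, by an algebraic error decomposition, from two Bernstein-type inequalities. One is for $V^*$ with empirical variances, and the other is for $\hV^*$ with true variances. Our Lemma~\ref{lem:chernoff} also rests on monotonicity, but it compares two realizations of the empirical MDP itself, so there is no absorbing model, residual or bracket to construct. Our Lemma~\ref{lem:jensen} replaces the variance analysis and needs concentration for $\hV^*$ only.

\paragraph{Function Approximation RL}
\citet{yang2019} gave a lower bound and a nearly matching model-free algorithm under the anchor-state condition. They pass variances through the anchor weights by Jensen's inequality, as we do for exponential moments. \citet{cui2020} derive the plug-in guarantee from twelve lemmas, and \citet{wang2021} obtained a similar theorem independently. We retain one observation of \citet{cui2020}, which extends that of \citet{agarwal2020}: when the other samples are fixed, the samples at an anchor affect the value function through a single number.

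\paragraph{Classical Techniques}
Implication \eqref{eq:switch} below is a form of the standard argument that turns an event about the root of a monotone estimating equation into an event about a sum of independent variables; see \citet{huber1964}. Exponentials of value functions are familiar in risk-sensitive control \citep{howard1972,fei2021}. There they come from the objective, whereas here they serve only the analysis.

\section{Preliminaries}

\paragraph{Discounted Markov Decision Process}
Let $M=(\cS,\cA,P,r,\gamma)$ be an MDP with known rewards $r(s,a)\in[0,1]$ and discount factor $\gamma\in(0,1)$. The spaces $\cS$ and $\cA$ are finite or countable.\footnote{Countability serves only to avoid measurability questions. The proof of Theorem~\ref{thm:main} is the same on general spaces, provided the value functions involved are measurable.} A policy is a map $\pi:\cS\to\cA$. For bounded functions $w$ on $\cS$ and $f$ on $\cS\times\cA$, write
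\[
Pw(s,a)=\sum_{s'}P(s'|s,a)\,w(s'),\qquad P^\pi f(s,a)=\sum_{s'}P(s'|s,a)\,f(s',\pi(s')).
\]
The values of $\pi$ are $Q^\pi=(I-\gamma P^\pi)^{-1}r$ and $V^\pi(s)=Q^\pi(s,\pi(s))$. Their suprema over $\pi$ satisfy $Q^*=r+\gamma PV^*$ and $V^*(s)=\sup_aQ^*(s,a)$ \citep[Chapter~6]{puterman1994}. A policy is $\epsilon$-optimal if $V^\pi\ge V^*-\epsilon$. Inequalities and exponentials of functions are taken pointwise.

A Bellman operator $\cT$ is monotone and contracts the supremum norm. If $w_\cT$ is its fixed point, iterating $\cT$ from a bounded function $w$ therefore shows that
\begin{equation}\label{eq:compare}
\cT w\le w\ \Longrightarrow\ w_\cT\le w,\qquad\qquad \cT w\ge w\ \Longrightarrow\ w_\cT\ge w.
\end{equation}

\paragraph{Feature-based Linear Transition Model}
The learner knows a feature map $\phi:\cS\times\cA\to\mathbb R^K$. The kernel $P$ is \emph{linear} in $\phi$ if $P(s'|s,a)=\langle\phi(s,a),\psi(s')\rangle$ for an unknown $\psi:\cS\to\mathbb R^K$.

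\paragraph{Generative Model and Plug-in Solver}
A query $(s,a)$ to the generative model returns a fresh independent draw from $P(\cdot|s,a)$. A plug-in solver is any procedure that returns an $\eps$-optimal policy of a fully specified MDP.

\section{Empirical Model Construction}

The assumption and the algorithm are those of \citet{cui2020}.

\begin{assumption}[Anchor states]\label{as}
There are pairs $(s_1,a_1),\dots,(s_K,a_K)$ and weights $\lambda_k^{s,a}\ge0$ with $\sum_k\lambda_k^{s,a}=1$ such that $\phi(s,a)=\sum_k\lambda_k^{s,a}\phi(s_k,a_k)$ for all $(s,a)$.
\end{assumption}

Write $P_k=P(\cdot|s_k,a_k)$, and let $\lambda_k$ denote the function $(s,a)\mapsto\lambda_k^{s,a}$. If $P$ is linear, taking inner products with $\psi(s')$ gives
\begin{equation}\label{eq:mix}
P(\cdot|s,a)=\sum_k\lambda_k^{s,a}P_k .
\end{equation}
Algorithm~\ref{alg} replaces each $P_k$ in this formula by an empirical distribution, so its estimate $\hP$ is again a transition kernel. Value functions of the resulting MDP carry hats.

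\begin{algorithm}[ht]
\caption{Plug-in solver approach}\label{alg}
For each $k$, draw $N$ samples from $P_k$ and let $\hP_k$ be their empirical distribution\;
Set $\hP(\cdot|s,a)=\sum_k\lambda_k^{s,a}\hP_k$ and $\hM=(\cS,\cA,\hP,r,\gamma)$\;
Return any $\eps$-optimal policy $\hpi$ of $\hM$\;
\end{algorithm}

\section{Plug-in Solver Approach for Linear Transition Models}

\begin{theorem}[Sample complexity for discounted MDPs]\label{thm:main}
Let $P$ be linear and let Assumption~\ref{as} hold. Let $\delta\in(0,1)$, $\epsilon\in(0,(1-\gamma)^{-1}]$ and
\begin{equation}\label{eq:N}
N\ge\frac{32\log(2K/\delta)}{(1-\gamma)^3\epsilon^2}.
\end{equation}
With probability greater than $1-\delta$, for every $\eps\ge0$ and every $\eps$-optimal policy $\hpi$ of $\hM$,
\[
Q^{\hpi}\ge Q^*-\epsilon-\frac{2\eps}{1-\gamma}
\qquad\text{and}\qquad
V^{\hpi}\ge V^*-\epsilon-\frac{2\eps}{1-\gamma}.
\]
\end{theorem}

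Theorem~1 of \citet{cui2020} asserts the first inequality with $3\eps$ in place of $2\eps$, for $\epsilon\le(1-\gamma)^{-1/2}$ and $N\ge c\log(cK(1-\gamma)^{-1}\delta^{-1})/((1-\gamma)^3\epsilon^2)$. It therefore follows with $c=32$.

We outline the argument before giving it in Appendix~\ref{app:main}. Normalize the values by setting $v=(1-\gamma)\hV^*$, and let $t$ be small, of either sign. If $v$ were fixed, the Chernoff bound would give $e^{t\hP_kv}\le P_ke^{tv}+O(\beta)$ at all anchors, where $\beta=\log(2K/\delta)/N$. Lemma~\ref{lem:chernoff} shows that the dependence of $v$ on the samples costs nothing. To see why, order the bad samples at anchor $k$ by the number $t\hP_kv$, and take the lowest. By monotonicity, every other bad sample has at least as large a deviation on the value function of the lowest one.

Lemma~\ref{lem:jensen} uses this bound in its exponential form. The normalized Bellman equation averages the reward, with weight $1-\gamma$, and the numbers $\hP_kv$, with total weight $\gamma$. After Jensen's inequality, only the reward term has to be expanded to second order, at a cost of $(1-\gamma)t^2$ per step. Summing over the horizon and dividing by $|t|$ leaves a normalized error of order
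\[
|t|+\frac{\beta}{(1-\gamma)|t|}.
\]
At the best $t$ this is of order $\sqrt{\beta/(1-\gamma)}$. Undoing the normalization gives the optimal rate $\sqrt{\beta/(1-\gamma)^3}$.

The guarantee for approximately linear models is a direct consequence. We use the convention $\|\mu-\nu\|_{TV}=\sup_E|\mu(E)-\nu(E)|$.

\begin{theorem}[Sample complexity under model misspecification]\label{thm:mis}
In Theorem~\ref{thm:main}, replace linearity of $P$ by the existence of a linear transition kernel $\bar P$ with $\|P(\cdot|s,a)-\bar P(\cdot|s,a)\|_{TV}\le\xi$ for all $(s,a)$. Then both conclusions hold with the additional error $4\xi/(1-\gamma)^2$.
\end{theorem}

The corresponding term in \citet{cui2020} is $16\sqrt\xi/(1-\gamma)^2$. A term linear in $\xi$ was obtained earlier by \citet{wang2021}.

\section{Extension to Two-player Turn-based Stochastic Games}

In a two-player turn-based stochastic game (2-TBSG), the states are partitioned as $\cS=\cS_1\cup\cS_2$. Player~1 acts on $\cS_1$ and maximizes the discounted reward, while player~2 acts on $\cS_2$ and minimizes it. We take $\cA$ finite. Call $(\pi_1,\pi_2)$ an \emph{$\epsilon$-Nash equilibrium} if $V^{\pi_1',\pi_2}-V^{\pi_1,\pi_2'}\le\epsilon$ for all $\pi_1',\pi_2'$.

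\begin{theorem}[Sample complexity for 2-TBSG]\label{thm:game}
Consider a 2-TBSG under the hypotheses of Theorem~\ref{thm:main}. With probability greater than $1-\delta$, every $\eps$-Nash equilibrium of the empirical game is an $(\epsilon+4\eps/(1-\gamma))$-Nash equilibrium of the true game.
\end{theorem}

\citet{cui2020} show that the value of the returned pair is close to the equilibrium value, and ask for an equilibrium guarantee. The tabular case is studied in \citet{cui2020game}. Theorems~\ref{thm:mis} and~\ref{thm:game} are proved in Appendix~\ref{app:ext}.

\section{Discussion}

The optimality of the plug-in solver follows from two properties of the empirical Bellman equation. Each anchor enters it monotonically through one number, and after normalization it is a convex combination. The argument leaves three questions untouched.

\begin{itemize}
\item \emph{Finite horizon.} If the same samples are reused at every stage, an anchor enters through one number per stage. These vectors are not totally ordered, so the proof of Lemma~\ref{lem:chernoff} does not apply.
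\item \emph{Signed weights.} Both lemmas use $\lambda_k^{s,a}\ge0$. They do not cover linear models without anchors.
\item \emph{Instance-dependent bounds.} Variance-based proofs also yield bounds in terms of the span of $V^*$ \citep{zurek2026}. We have proved only the worst-case rate.
\end{itemize}

\appendix

\section{Sample Complexity for Discounted MDPs}\label{app:main}

\paragraph{Notations}
Let $v=(1-\gamma)\hV^*$ and $q=(1-\gamma)\hQ^*$. Both take values in $[0,1]$. The Bellman equations of $\hM$ say that
\begin{equation}\label{eq:q}
q=(1-\gamma)r+\gamma\sum_j\lambda_j\,\hP_jv,
\end{equation}
and that $v$ is the fixed point of
\begin{equation}\label{eq:T}
\cT w(s)=\sup_a\Big[(1-\gamma)r(s,a)+\gamma\sum_j\lambda_j^{s,a}\,\hP_jw\Big].
\end{equation}
Here $\hP_jw$ is a number, the mean of $w$ under $\hP_j$.

\begin{lemma}[Chernoff bound for the empirical value]\label{lem:chernoff}
For every anchor $k$, every $t\ne0$ and every $\rho\in(0,1)$,
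\[
\PP\big(P_ke^{tv}\le\rho\,e^{t\hP_kv}\big)\le\rho^N .
\]
\end{lemma}

\begin{proof}
Condition on the samples at all other anchors. The sample $X\in\cS^N$ at anchor $k$ still has law $P_k^{\otimes N}$. Write $\hP_k^x$, $\cT^x$ and $v^x$ for $\hP_k$, $\cT$ and $v$ when $X=x$, and set $\theta(x)=t\hP_k^xv^x$. We claim that for all $x,y\in\cS^N$,
\begin{equation}\label{eq:switch}
t\hP_k^xv^y<\theta(y)\quad\Longrightarrow\quad\theta(x)<\theta(y).
\end{equation}
In \eqref{eq:T}, the function $\cT^xv^y$ is obtained from $\cT^yv^y=v^y$ by replacing the number $\hP_k^yv^y$ with $\hP_k^xv^y$, and the expression is nondecreasing in this number. So the premise gives $t\,\cT^xv^y\le tv^y$. By \eqref{eq:compare}, $tv^x\le tv^y$, whichever sign $t$ has. Hence $\theta(x)\le t\hP_k^xv^y<\theta(y)$, as claimed.

Let $B=\{x:P_ke^{tv^x}\le\rho\,e^{\theta(x)}\}$ be the set of bad samples, which we may assume is nonempty. Fix $y\in B$. The function $v^y$ does not depend on $X$, so \eqref{eq:switch} and Markov's inequality for $\prod_{i=1}^Ne^{tv^y(X_i)}$ give
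\[
\PP\big(\theta(X)\ge\theta(y)\big)
\le\PP\big(t\hP_k^Xv^y\ge\theta(y)\big)
\le\big(e^{-\theta(y)}P_ke^{tv^y}\big)^N
\le\rho^N .
\]
If some $y$ minimizes $\theta$ over $B$, as happens when $\cS$ is finite, its event on the left contains $\{X\in B\}$. Otherwise choose $y_n\in B$ with $\theta(y_n)\downarrow\inf_B\theta$. The corresponding events increase, and their union contains $\{X\in B\}$. In both cases $\PP(X\in B)\le\rho^N$.
\end{proof}

\begin{lemma}[Exponentiated Bellman equation]\label{lem:jensen}
Let $t=\sigma\tau$ with $\sigma\in\{-1,1\}$ and $\tau\in(0,1/2]$, and suppose that
\begin{equation}\label{eq:good}
e^{t\hP_kv}\le P_ke^{tv}+(1-\gamma)\tau^2\qquad\text{for all }k.
\end{equation}
If a policy $\pi$ and a number $\eta\ge0$ satisfy $\sigma\big(\hV^*(s)-\hQ^*(s,\pi(s))\big)\le\eta$ for all $s$, then
\[
\sigma(\hQ^*-Q^\pi)\le\frac{2(\tau+\eta)}{1-\gamma}
\qquad\text{and}\qquad
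\sigma(\hV^*-V^\pi)\le\frac{2(\tau+\eta)}{1-\gamma}.
\]
\end{lemma}

\begin{proof}
The right side of \eqref{eq:q} is a convex combination, so
\begin{align*}
e^{tq}
&\overset{\mathrm{(a)}}{\le}(1-\gamma)e^{tr}+\gamma\sum_k\lambda_k\,e^{t\hP_kv}\\
&\overset{\mathrm{(b)}}{\le}(1-\gamma)(1+tr+2\tau^2)+\gamma Pe^{tv}\\
&\overset{\mathrm{(c)}}{\le}(1-\gamma)(1+tr+2\tau^2+2\gamma\tau\eta)+\gamma P^\pi e^{tq}.
\end{align*}
Step (a) is Jensen's inequality. Step (b) uses $e^z\le1+z+z^2$ for $|z|\le1$, together with \eqref{eq:good} and \eqref{eq:mix}. Step (c) holds because $tv(s)\le tq(s,\pi(s))+(1-\gamma)\tau\eta$, and the exponential is increasing and $2$-Lipschitz on $[-1/2,1/2]$.

Move the last term to the left and apply $(I-\gamma P^\pi)^{-1}=\sum_{i\ge0}(\gamma P^\pi)^i$. This operator preserves inequalities, maps $r$ to $Q^\pi$, and divides constants by $1-\gamma$. Therefore
\[
1+t(1-\gamma)\hQ^*\le e^{tq}\le1+t(1-\gamma)Q^\pi+2\tau^2+2\gamma\tau\eta,
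\]
which gives $\sigma(\hQ^*-Q^\pi)\le2(\tau+\gamma\eta)/(1-\gamma)$. Evaluating at $(s,\pi(s))$ and adding the hypothesis on $\pi$ gives the second claim, since $2\gamma+(1-\gamma)\le2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $\tau=(1-\gamma)\epsilon/4\le1/4$ and $\rho=1-(1-\gamma)\tau^2/2$. By \eqref{eq:N},
\[
\rho^N<e^{-N(1-\gamma)^3\epsilon^2/32}\le\frac{\delta}{2K}.
\]
By Lemma~\ref{lem:chernoff} and a union bound, with probability greater than $1-\delta$ we have $P_ke^{tv}>\rho\,e^{t\hP_kv}$ for all $k$ and both $t=\pm\tau$. Since $e^{t\hP_kv}\le2$, this implies \eqref{eq:good} for both signs.

For $\sigma=-1$, Lemma~\ref{lem:jensen} applies to every policy with $\eta=0$, and we take the supremum over policies. For $\sigma=1$, it applies to $\hpi$ with $\eta=\eps$, because $\hQ^*(s,\hpi(s))\ge\hV^{\hpi}(s)\ge\hV^*(s)-\eps$. Together these give
\[
Q^*\le\hQ^*+\frac\epsilon2\le Q^{\hpi}+\epsilon+\frac{2\eps}{1-\gamma},
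\]
and the same chain holds with $V$ in place of $Q$.
\end{proof}

\section{Sample Complexity for the Extensions}\label{app:ext}

\begin{proof}[Proof of Theorem~\ref{thm:mis}]
Let $M'$ be the MDP with kernel $P'(\cdot|s,a)=\sum_k\lambda_k^{s,a}P_k$, where $P_k=P(\cdot|s_k,a_k)$ are the distributions actually sampled. Appendix~\ref{app:main} uses linearity only through \eqref{eq:mix}, so the conclusions of Theorem~\ref{thm:main} hold in $M'$. Since $\bar P$ satisfies \eqref{eq:mix} with its own anchor rows, each row of $P'$ is within $\xi$ of the same row of $\bar P$, and hence within $2\xi$ of that of $P$. For every $\pi$, the function $V^\pi_{M'}$ takes values in $[0,(1-\gamma)^{-1}]$, so
\[
\|Q^\pi-Q^\pi_{M'}\|_\infty
=\big\|\gamma(I-\gamma P^\pi)^{-1}(P-P')V^\pi_{M'}\big\|_\infty
\le\frac{2\xi}{(1-\gamma)^2}.
\]
The same bound follows for state values and for optimal values. Apply it once to $\hpi$ and once to the optimal value.
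\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:game}]
In \eqref{eq:T}, replace $\sup_a$ by $\min_a$ at the states of $\cS_2$. The fixed point is now $v=(1-\gamma)\hV^*$, where $\hV^*$ is the value of the empirical game, and \eqref{eq:q} still holds. The operator remains a monotone contraction that is nondecreasing in each number $\hP_jw$. Both lemmas therefore hold with the same proofs. As before, with probability greater than $1-\delta$, \eqref{eq:good} holds for $t=\pm(1-\gamma)\epsilon/4$.

Let $(\hpi_1,\hpi_2)$ be an $\eps$-Nash equilibrium of the empirical game, and let $(\hpi_1^*,\hpi_2^*)$ be greedy for $\hQ^*$. By \eqref{eq:compare},
\[
\hV^{\hpi_1,\hpi_2^*}\le\hV^*\le\hV^{\hpi_1^*,\hpi_2},
\]
and the outer terms differ by at most $\eps$. Hence for $s\in\cS_1$,
\[
\hQ^*(s,\hpi_1(s))\ge\hV^{\hpi_1,\hpi_2^*}(s)\ge\hV^*(s)-\eps .
\]
For $s\in\cS_2$, we have $\hQ^*(s,a)\ge\hV^*(s)$ for all $a$. So Lemma~\ref{lem:jensen} applies with $\sigma=1$ and $\eta=\eps$ to $(\hpi_1,\pi_2)$, for every $\pi_2$. Symmetrically, it applies with $\sigma=-1$ and $\eta=\eps$ to $(\pi_1,\hpi_2)$, for every $\pi_1$. Adding the two conclusions gives
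\[
V^{\pi_1,\hpi_2}-V^{\hpi_1,\pi_2}\le\epsilon+\frac{4\eps}{1-\gamma}.\qedhere
\]
\end{proof}

\end{document}
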